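# A Distributed Stability Certificate, Complete up to a Margin, for Lossy Structure-Preserving Models with Bounded Data and Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed tests for small-signal stability are cheap, but they can reject very well damped systems. This paper shows that, for the lossy structure-preserving swing model, this conservatism can be reduced to any prescribed margin by a test whose radius does not depend on the number $n$ of buses. We assume positive synchronizing coefficients, uniformly bounded data, and a graph of polynomial growth. Given a parameter tolerance and a positive damping ratio, we construct a test in which each bus checks a fixed number of local inequalities. Passing the test proves stability. Conversely, a system passes whenever it keeps the prescribed damping ratio throughout the tolerance, which includes a small fictitious inertia at the loads. The test uses labels of $O(\log n)$ bits per bus, which the buses compute in a number of steps proportional to the network diameter. Both orders are optimal in the worst case for deterministic schemes, with any bus identifiers counted as part of the labels. The constants are large, and the contribution is theoretical.

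## I. Introduction

### A. Motivation

A distributed stability certificate replaces a system-wide eigenvalue computation by checks at individual buses. Gholami and Sun [1] gave such a certificate for the structure-preserving model with transfer conductances. In their scheme, generator $i$ verifies

$$-Q_i-V_i^2B_{ii}\le \frac{d_i^2}{2m_i},\tag{1}$$

using its reactive power, voltage, self-susceptance, damping and inertia. Condition (1) is only sufficient. It rejects lightly damped machines even in a lossless network, and [1] closes by suggesting a search for tighter certificates.

The question behind that suggestion is whether conservatism is the unavoidable price of a size-independent local test. There are two reasons to expect that it is. First, a lossy network can amplify a disturbance exponentially along a corridor, so stability may depend on whether the corridor closes into a loop far away. Second, large networks have arbitrarily slow modes, which extend beyond any fixed neighborhood. We show how to overcome both obstacles for systems that have a margin.

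### B. Related works

The model is due to Bergen and Hill [2]. Condition (1) comes from a Gershgorin argument in [3], where the idea is credited to Skar.

Many other decentralized sufficient conditions rest on passivity or frequency-domain multipliers [4], [5]. Recent work optimizes the multiplier within a given class [6] or passes from buses to clusters [7]. For lossless inverter networks, [8] gives an exact system-wide criterion together with local relaxations of it. The conservatism caused by limited information is studied in [9]. We know of no earlier converse theorem that guarantees a size-independent local certificate for lossy networks from a parametric margin.

The closest mathematical result is that of Chandler-Wilde, Chonchaiya and Lindner [10]. They extend Gershgorin's theorem to a hierarchy of local inclusion sets that converges to the spectrum of a banded operator. Its accuracy at a fixed radius is governed by the norm of the resolvent. In our setting that norm can grow exponentially with $n$ while the parametric margin stays fixed, as happens for nonnormal Toeplitz matrices [11].

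Diagonal scaling is the usual remedy in robust control, but for general matrices it can be conservative by an unbounded factor [12]. We obtain a size-independent loss by combining a version of Rump's cycle bound [13] with the principle that absence of zeros implies spatial decay [14]. Our notion of a locally checked label comes from distributed computing [15], [16].

### C. Main results and paper outline

All results concern constant voltage magnitudes, positive synchronizing coefficients, bounded data and graphs of polynomial growth (Assumptions 1 and 2).

Theorem 1 constructs a test of size-independent radius that proves stability and accepts every system that robustly meets a damping-ratio specification. Theorem 2 needs only robust stability, at the price of leaving an arbitrarily small neighborhood of zero frequency uncertified. Theorem 3 gives matching worst-case lower bounds on label length and communication time.

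The singular perturbation model of [1] is essential to our proof. Once a load may carry a small inertia, each bus has two real parameters, and their tolerances cover a complex disc at each oscillation frequency.

Section II describes the model. Section III states the results and the scheme, Section IV works out examples, and Section V concludes. The proofs are in the Appendix.

## II. Power system model

### A. Structure-preserving model

Consider a connected network with $n\ge2$ buses, divided into generators $\mathcal G$ and loads $\mathcal L$. The angles obey

$$m_i\ddot\delta_i+d_i\dot\delta_i=p_i-\sum_{j=1}^nV_iV_jY_{ij}\cos(\theta_{ij}-\delta_i+\delta_j).\tag{2}$$

Here $d_i>0$ at every bus, $m_i>0$ on $\mathcal G$, and $m_i=0$ on $\mathcal L$. The injections $p_i$ and voltages $V_i$ are constant, and $Y_{ij}\angle\theta_{ij}$ are the entries of the admittance matrix.

We write $\ell(i,j)$ for the graph distance, $B(i,r)$ for the set of buses within distance $r$ of $i$, and $\operatorname{diam}$ for the diameter. Absolute values and inequalities of vectors and matrices are entrywise. The spectral radius is $\rho(\cdot)$, and the imaginary unit is $\mathrm i$.

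### B. Equilibrium points

Fix an equilibrium $\delta^*$. We impose the angle condition of [1].

**Assumption 1.** Both orientations of every line satisfy $0<\theta_{ij}-\delta_i^*+\delta_j^*<\pi$.

For each line and each bus, define

$$a_{ij}=\frac{V_iV_jY_{ij}\sin(\theta_{ij}-\delta_i^*+\delta_j^*)}{d_i}>0,\qquad \mu_i=\frac{m_i}{d_i}\ge0.$$

A *network* will mean a connected graph with such data. Because of losses, the coefficients $d_ia_{ij}$ need not be symmetric.

Let $A$ be the Laplacian with $A_{ij}=-a_{ij}$ on lines and $A_{ii}=\sum_ja_{ij}$, and let $M=\operatorname{diag}(\mu_i)$. The eigenvalues of the linearization, or *modes*, are the points at which

$$P(s)=A+sI+s^2M$$

is singular. The mode $s=0$ corresponds to a common shift of all angles. It is simple, because the derivative of $\det P$ at zero is $\operatorname{tr}\operatorname{adj}A>0$. The network is *stable* if all other modes have negative real part.

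A size-independent statement requires uniform bounds on the data.

**Assumption 2.** For a constant $\beta\ge1$, all lines, buses and radii satisfy

$$a_{ij}\ge1/\beta,\qquad A_{ii}\le\beta,\qquad \mu_i\le\beta,\qquad |B(i,r)|\le(1+r)^\beta .$$

We call such a network *$\beta$-bounded*. The growth condition holds, for instance, for buses in the plane with a minimum spacing and lines of bounded length. Neither small losses nor strong damping is assumed.

The damping ratio of a mode $s\neq0$ is $-\operatorname{Re}s/|s|$. For $0\le\zeta\le1/2$ and $\omega_*>0$, a network *meets the specification* $(\zeta,\omega_*)$ if it has no mode in

$$\Sigma=\{s\ne0:\operatorname{Re}s\ge0\}\ \cup\ \{s:|s|\ge\omega_*,\ \operatorname{Re}s\ge-\zeta|s|\}.$$

That is, the network is stable and every mode of modulus at least $\omega_*$ has damping ratio above $\zeta$.

### C. Singular perturbation model and tolerances

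Let $0<\varepsilon\le1/2$. An *$\varepsilon$-variant* of a network is obtained by making any combination of the following changes:

- multiplying each $d_i$ by its own factor in $[1-\varepsilon,1+\varepsilon]$;
- multiplying each line admittance by its own factor in $[1-\varepsilon,1+\varepsilon]$, with injections adjusted to keep $\delta^*$;
- replacing each $m_i$ by a number $m_i'\ge0$ with $|m_i'-m_i|\le\varepsilon d_i$.

At a load, the last change is the singular perturbation of [1], with a parameter that may differ from bus to bus. All these perturbations are real and constant in time.

## III. Main results: A complete certificate up to a margin

We address three questions.

- **Q1.** Can a test of size-independent radius accept every robustly damped network and no unstable one?
- **Q2.** What can be certified when no damping ratio is assumed?
- **Q3.** How much communication is unavoidable?

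A *test* consists of a radius $r$, a number $\eta_0>0$, and finitely many *probes* $(s,\eta)$ with $s\in\mathbb C$ and $\eta>0$. Let $W_{ij}=1$ if $\ell(i,j)\le1$, and $W_{ij}=0$ otherwise. For a probe and a positive vector $u$, set

$$F_i(u)=\min_z\Big(\big|e_i^\top-zP(s)\big|+|z|\,(\eta I+\eta_0W)\Big)u,\tag{3}$$

where $z$ ranges over complex row vectors supported in $B(i,r)$. This is a convex program that involves only buses within $r+1$ hops of $i$. Its minimizer serves as row $i$ of a sparse approximate inverse of $P(s)$.

The network *passes* the test if, for each probe, there are *labels* $u_i>0$ such that

$$F_i(u)\le u_i/2\qquad\text{at every bus } i.\tag{4}$$

The first theorem answers Q1.

**Theorem 1.** Fix $\beta\ge1$ and $\varepsilon,\zeta\in(0,1/2]$, and let $\omega_*>0$ be sufficiently small in terms of these. There exist a test and constants $\varepsilon',C>0$, depending only on $(\beta,\varepsilon,\zeta,\omega_*)$, such that the following hold for every $\beta$-bounded network, of any size.

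(i) If the network passes, then it meets the specification $(\zeta,\omega_*)$. So does every network on the same graph whose data $a_{ij},\mu_i$ differ from its data by at most $\varepsilon'$.

(ii) If every $\varepsilon$-variant meets the specification $(\zeta,\omega_*)$, then the network passes. Moreover, the scheme of Section III-A, run for any $T\ge C\operatorname{diam}$ steps, succeeds and finds labels $u_i=2^{h_i}$ with integers $|h_i|\le CT$.

The set of accepted networks therefore lies between two sets of robustly damped networks, with tolerances independent of $n$. Taking $T=O(n)$ gives labels of $O(\log n)$ bits per bus.

The second theorem answers Q2.

**Theorem 2.** Fix $\beta\ge1$, $\varepsilon\in(0,1/2]$ and $\omega_0\in(0,1]$. There exist a test and a constant $C$, depending only on these numbers, such that the following hold for every $\beta$-bounded network.

(i) If the network passes, then every mode with $\operatorname{Re}s\ge0$ satisfies $|s|<\omega_0$ and $\operatorname{Re}s\le\beta\omega_0^2$.

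(ii) If every $\varepsilon$-variant is stable, then the conclusions of Theorem 1(ii) hold.

For Q3, define an *$(r,b)$-verifier* to be any deterministic rule by which a bus accepts or rejects after reading the physical data and $b$-bit labels within $r$ hops. Angles are read modulo $2\pi$, and identifiers, if used, are part of the labels. A network is accepted if some labeling makes every bus accept.

**Theorem 3.** There is a $\beta$ with the following property. Let $\varepsilon=1/2$, $\zeta=1/(9\beta)$ and $\omega_*>0$. Suppose that, among $\beta$-bounded networks with at most $n$ buses, an $(r,b)$-verifier accepts all those satisfying the hypothesis of Theorem 1(ii) and no unstable one. Then

$$n<16(r+1)\big(2^{b(2r+1)}+2\big).$$

Thus a fixed radius forces $b=\Omega(\log n)$. A deterministic algorithm that runs for $t$ rounds without precomputed labels is a $(t,0)$-verifier, so it needs $t=\Omega(n)$. The networks used in the proof have diameter of order at most $n$.

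### A. Distributed scheme for stability assessment

For each probe, the buses start from $v^0=\mathbf 1$ and iterate

$$v_i^{t+1}=\text{the smallest integer power of } 2\text{ that is at least }2F_i(v^t).\tag{5}$$

After $T\ge1$ steps, bus $i$ raises an alarm if $v_i^T>1$. The scheme *succeeds* if there is no alarm. In that case bus $i$ stores

$$u_i=\min_{0\le t<T}v_i^t .$$

These labels always satisfy (4). Indeed, $F$ is monotone and $v^T\le v^0$, so

$$2F(u)\le\min_{1\le t\le T}v^t\le u.$$

Taking a minimum along an orbit is a standard device of nonlinear Perron–Frobenius theory [17].

In each step, a bus solves a fixed number of convex programs of fixed size and exchanges a fixed number of integers with nearby buses. Apart from the constants of the test, it only needs an upper bound on the diameter. When the operating point moves, the stored labels can be rechecked in a single step.

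### B. Remarks on Theorem 1

*Condition (1) is the case of radius zero.* Take $r=0$, $u=\mathbf 1$ and $\eta=\eta_0=0$ in (3). Then $F_i=\min\{1,A_{ii}/|P_{ii}(s)|\}$. This is below one at every nonzero imaginary $s$ exactly when $2\mu_iA_{ii}\le1$, which is (1).

*Every stable network passes one of the tests.* Under Assumption 1, a stable network is $\beta$-bounded for some $\beta$, and all its damping ratios exceed some $\zeta>0$. These inequalities persist for its $\varepsilon$-variants when $\varepsilon$ is small. For $|s|\ge6\beta$ this follows from fact (D2) in the Appendix. For $|s|\le6\beta$ it follows from continuity of the zeros of $\det P(s)/s$.

*Slow modes are never probed directly.* Lemma 2 shows that an unstable mode of arbitrarily low frequency forces a large response in one fixed frequency band. This is why finitely many probes suffice for networks of all sizes.

*Limitations.* Unlike (1), the test needs load data and communication between nearby buses. The constants given by the proof are far too large for practical use. Theorem 1 also does not promise to accept every network that satisfies (1), since (1) guarantees no uniform damping ratio. The two checks can be run together.

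## IV. Analytical examples

### A. Radial, lossless and weakly lossy networks

Take a $\beta$-bounded network that is radial or lossless, and any $1/2$-variant of it. After dividing row $i$ by the nominal $d_i$, the pencil of the variant has the form $A'+sD'+s^2M'$. There is a positive diagonal matrix $U$ for which $UA'$ is a symmetric Laplacian.

Let $v$ be a null vector of the pencil with $v^*Uv=1$. Multiplying by $v^*U$ gives

$$\bar ms^2+\bar ds+\bar a=0,\qquad 0\le\bar m\le\tfrac32\beta,\quad \bar d\ge\tfrac12,\quad 0\le\bar a\le3\beta.$$

Nonzero real roots are negative. Nonreal roots have damping ratio $\bar d/(2\sqrt{\bar m\bar a})>1/(9\beta)$. Hence the hypothesis of Theorem 1(ii) holds with $\varepsilon=1/2$ and $\zeta=1/(9\beta)$, however badly (1) fails.

Each of these variants is itself radial or lossless and is $3\beta$-bounded. Apply both parts of Theorem 1 to the variants, with $\zeta=1/(27\beta)$. It follows that they still meet the specification after any sufficiently small change of the $a_{ij}$, uniformly in $n$. The hypothesis of Theorem 1(ii) therefore also covers meshed networks of every size whose losses are below a size-independent level.

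### B. A stable feeder and an unstable ring

Fix $0<\alpha<\pi/4$. Consider a path of generators with

$$V_k=d_k=1,\qquad m_k=\mu=1/\sin^2\alpha,\qquad \delta_k^*=-k\pi/4 .$$

Every line has $Y_{ij}=1$ and $\theta_{ij}=\pi/2+\alpha$, so $R/X=\tan\alpha$. The injections are chosen to make $\delta^*$ an equilibrium. Then

$$a_{k,k+1}=\cos(\pi/4-\alpha),\qquad a_{k+1,k}=\cos(\pi/4+\alpha).$$

The path is $\beta$-bounded for a $\beta$ that depends only on $\alpha$. It violates (1) at every interior bus. By Section IV-A, it passes the test of Theorem 1 at every length.

Now close the same pattern into a ring whose length is a multiple of $8$. The ring is also $\beta$-bounded. The vector $v_k=\mathrm i^k$ is an eigenvector of $A$ with eigenvalue $\lambda=\sqrt2e^{-\mathrm i\alpha}$.

The equation $\mu s^2+s+\lambda=0$ has a root with positive real part exactly when $\operatorname{Re}\sqrt{1-4\mu\lambda}>1$. This is equivalent to $\mu(\operatorname{Im}\lambda)^2>\operatorname{Re}\lambda$, which here reads $2>\sqrt2\cos\alpha$. So every such ring is unstable, although locally it looks like the feeder.

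## V. Conclusions

For lossy structure-preserving models with positive synchronizing coefficients, bounded data and polynomial growth, robust compliance with a damping specification is equivalent, up to the size of the tolerance, to passing a test of fixed radius. The global information needed is a fixed number of integers per bus, and the buses can compute these themselves.

We have not determined whether the growth assumption can be removed, or whether Theorem 2 can be extended down to zero frequency. Finding practical constants is also open.

## Appendix: Proofs of Theorems 1–3

### A. Tools

Write $G(s)=P(s)^{-1}$. We use two consequences of diagonal dominance.

**(D1)** If $\operatorname{Re}(s+\mu_is^2)\ge\sigma>0$ for all $i$, then $P(s)$ is invertible and $\|G(s)\|_\infty\le1/\sigma$. If also $A_{ii}\le\beta$ for all $i$, then

$$|G_{ij}(s)|\le\sigma^{-1}(1+\sigma/\beta)^{-\ell(i,j)}.$$

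To see the second bound, let $X=I-(\operatorname{diag}P)^{-1}P$. Then $\|X\|_\infty\le\beta/(\beta+\sigma)$, and the Neumann series gives $G_{ij}=(X^{\ell(i,j)}G)_{ij}$.

**(D2)** If $|\arg s|\le2\pi/3$ and $|s|\ge6\beta$, then $|s+\mu s^2|\ge\frac{\sqrt3}2|s|>5\beta$ for every $\mu\ge0$. Hence, if all $A_{ii}\le2\beta$, the matrix $P(s)+\Delta$ is invertible for every diagonal $\Delta$ with $\|\Delta\|\le1$.

We also use three classical results.

**(K)** *Kingman's inequality* [18]. Let $X_t$ be a bounded measurable family of nonnegative matrices, and let $\bar X$ be its entrywise geometric mean under a probability measure $\nu$. Then

$$\log\rho(\bar X)\le\int\log\rho(X_t)\,d\nu .$$

This integral form follows by applying Hölder's inequality to $\mathbf 1^\top\bar X^k\mathbf 1$ and using Fatou's lemma as $k\to\infty$.

**(T)** *The two-constants theorem* [19]. Let a domain $\Omega\subset\mathbb C$ contain a closed disc $K_0$ and a compact set $K$. There are a compact $K'\subset\Omega$ and $\vartheta\in(0,1)$ such that every holomorphic $f$ on $\Omega$ satisfies

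$$\max_K|f|\le\big(\max_{K_0}|f|\big)^\vartheta\big(\max_{K'}|f|\big)^{1-\vartheta}.$$

Dilating all the sets does not change $\vartheta$.

**(M)** *Montel's theorem.* A family of holomorphic functions on a domain that omits two fixed values and is bounded at one point is uniformly bounded on compact subsets.

### B. What the test proves

**Lemma 1.** Suppose (4) holds for the probe $(s,\eta)$. Then every matrix $X$ with $|X-P(s)|\le\eta I+\eta_0W$ is invertible, and $\rho(|X^{-1}|)\le1/\eta$.

*Proof.* Let the rows of $Z$ be minimizers in (3), and put $H=I-ZX$. By (4), $|H|u\le u/2$ and $\eta|Z|u\le u/2$. Thus $X^{-1}=\sum_{k\ge0}H^kZ$ exists and satisfies $|X^{-1}|u\le u/\eta$. ∎

For small $y>0$, define

$$x=y^{5/4},\qquad S_y=\{x+\mathrm i\xi:\ y\le\xi\le2y\}.$$

**Lemma 2 (slow modes).** Let $y$ be sufficiently small in terms of $\beta$. Suppose a network has $\mu_i\le2\beta$ for all $i$, and that $G$ exists and satisfies $\rho(|G(s)|)\le1/(4x)$ on $S_y$. Then the network has no mode with $\operatorname{Re}s\ge0$ and $0<|s|\le y^2$.

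*Proof.*

*Step 1: Removing the inertia.* Let $R(s)=(A+sI)^{-1}$. On $S_y$ we have $2\beta|s|^2\rho(|G|)=O(\beta y^{3/4})$. The series $R=\sum_{k\ge0}(s^2GM)^kG$ therefore gives, for small $y$,

$$\rho(x|R(s)|)\le1/e\qquad\text{on }S_y.\tag{6}$$

*Step 2: Random times.* The matrix $e^{-tA}$ is stochastic, and its entries are positive for $t>0$. Hence

$$\Pi=xR(x)=\int_0^\infty xe^{-xt}e^{-tA}\,dt$$

is a positive stochastic matrix. Let $\Theta_{ij}$ be a random variable with density $xe^{-xt}(e^{-tA})_{ij}/\Pi_{ij}$, and let $\tau_{ij}$ be its mean. Define

$$\phi_{ij}(z)=\mathbb E e^{-z\Theta_{ij}}=\frac{R_{ij}(x+z)}{R_{ij}(x)},\qquad \psi_{ij}=-\frac1y\int_y^{2y}\log|\phi_{ij}(\mathrm i\xi)|\,d\xi .$$

By (6) and (K),

$$\rho\big([\Pi_{ij}e^{-\psi_{ij}}]\big)\le1/e.\tag{7}$$

By Jensen's inequality,

$$\sum_j\Pi_{ij}e^{x\tau_{ij}/2}\le\int_0^\infty xe^{-xt/2}\,dt=2.\tag{8}$$

We now drop the indices where possible. The function $\phi$ is bounded by one in the right half-plane. The Poisson kernel at the point $y$ is at least $1/(5\pi y)$ for $\xi\in[y,2y]$. Jensen's inequality and the Poisson inequality give

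$$-y\tau\le\log\phi(y)\le-\frac{\psi}{5\pi},\qquad\text{so}\qquad 0\le\psi\le16y\tau.\tag{9}$$

*Step 3: Transfer to a low frequency.* Fix $0<\omega\le y^2$ and put $\lambda=\omega^2/(1280y^{3/2})$. We claim that

$$\sum_j\Pi_{ij}|\phi_{ij}(\mathrm i\omega)|e^{\lambda\psi_{ij}}\le e^{\lambda/4}\qquad\text{for all } i.\tag{10}$$

Let $q=1-|\phi(\mathrm i\omega)|$, and choose $\chi$ with $1-q=\mathbb E\cos(\omega\Theta-\chi)$. For integers $k$, the inequality $1-\cos kt\le k^2(1-\cos t)$ gives the classical bound $1-|\phi(\mathrm ik\omega)|\le k^2q$. The function $\xi\mapsto\phi(\mathrm i\xi)$ is $\tau$-Lipschitz. Taking $k=\lfloor\xi/\omega\rfloor$, we obtain

$$1-|\phi(\mathrm i\xi)|\le 4y^2q/\omega^2+\omega\tau\qquad(y\le\xi\le2y).$$

Suppose first that $\tau\le y^{-3/2}$, so that $\omega\tau\le y^{1/2}\le1/20$.

- If $q\le\omega^2/(80y^2)$, then $|\phi(\mathrm i\xi)|\ge0.9$ on $[y,2y]$, so $\psi\le1/8$.
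- Otherwise, (9) gives $\lambda\psi\le\omega^2/(80y^2)<q$.

In both cases $|\phi(\mathrm i\omega)|e^{\lambda\psi}\le e^{\lambda/8}$.

Suppose next that $\tau>y^{-3/2}$, and put $w=64\lambda y^{-1/4}\le1$. By (9) and convexity,

$$e^{\lambda\psi}\le e^{wx\tau/4}\le1+we^{x\tau/4}\le1+we^{-y^{-1/4}/4}e^{x\tau/2}.$$

Together with (8), these estimates bound the left side of (10) by

$$e^{\lambda/8}+128\lambda y^{-1/4}e^{-y^{-1/4}/4}.$$

For small $y$ this is at most $e^{\lambda/8}+\lambda/8\le e^{\lambda/4}$, which proves (10).

Take the geometric mean of the matrices in (10) and (7), with weights $1/(1+\lambda)$ and $\lambda/(1+\lambda)$. Its entries are at least $\Pi_{ij}|\phi_{ij}(\mathrm i\omega)|$. Since $\lambda\le1/2$, (K) yields

$$\rho\big(x|R(x+\mathrm i\omega)|\big)\le e^{-\lambda/2}.\tag{11}$$

*Step 4: Contradiction.* Suppose $P(s)v=0$ with $v\ne0$, where $s=\sigma+\mathrm i\omega$, $\sigma\ge0$ and $0<|s|\le y^2$. By (D1), $\omega\ne0$, and by conjugation we may take $\omega>0$. Then

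$$v=R(x+\mathrm i\omega)\big((x-\sigma)I-s^2M\big)v.$$

For small $y$,

$$|x-\sigma-\mu_is^2|\le x-\sigma+2\beta(\sigma^2+\omega^2)\le x+2\beta\omega^2.$$

Hence $|v|\le(1+2\beta\omega^2/x)\,x|R(x+\mathrm i\omega)|\,|v|$, and (11) forces $\lambda/2\le2\beta\omega^2/x$. This says $y^{1/4}\ge1/(5120\beta)$, which is false for small $y$. ∎

### C. From tolerances to labels

In this subsection the network is $\beta$-bounded and no $\varepsilon$-variant has a mode in $\Sigma$. We allow $\zeta=0$, except in Lemma 6. No constant depends on the particular network.

**Lemma 3 (real tolerances cover complex discs).** Put $c=\varepsilon/(600\beta^3)$. Let $A'$ be obtained from $A$ by scaling the lines within tolerance. For $s\in\Sigma$, the matrix $A'+sI+s^2M+\Delta$ is invertible for every complex diagonal $\Delta$ with $\|\Delta\|\le c\min\{1,|s|^2\}$.

*Proof.* By conjugation, assume $0\le\arg s\le2\pi/3$. If $\arg s\le\pi/4$, then $\operatorname{Re}(s+\mu_is^2+\Delta_i)>0$, and diagonal dominance applies. If $|s|\ge6\beta$, use (D2).

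In the remaining case, put

$$\chi=2c|s|\le\frac{\varepsilon}{50\beta^2},\qquad s'=se^{-\mathrm i\chi}.$$

Then $s'\in\Sigma$ and $\operatorname{Im}s'\ge|s|/2$. Define

$$z_i=\frac{s+\mu_is^2+\Delta_i}{s'}=e^{\mathrm i\chi}+\mu_is'e^{2\mathrm i\chi}+\frac{\Delta_i}{s'}.$$

Since $|\Delta_i/s'|\le\chi/2$, we have

$$\operatorname{Im}z_i\ge\sin\chi-\chi/2>0,\qquad |z_i-1-\mu_is'|\le14\beta^2\chi .$$

Write $z_i=1+b_i+\mu_i's'$ with $b_i$ and $\mu_i'$ real. It follows that

$$\mu_i'>0,\qquad |\mu_i'-\mu_i|\le28\beta^2\chi/|s|\le\varepsilon,\qquad |b_i|\le42\beta^2\chi\le\varepsilon .$$

The matrix in question equals $A'+s'\operatorname{diag}(1+b_i)+s'^2\operatorname{diag}(\mu_i')$. Up to row scaling, this is the pencil of an $\varepsilon$-variant evaluated at $s'\in\Sigma$. It is therefore invertible. ∎

The next lemma is a version of Rump's cycle bound [13]. We include a proof by averaging.

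**Lemma 4.** Let $X$ be a complex matrix such that $X+\Delta$ is invertible for every complex diagonal $\Delta$ with $\|\Delta\|\le\gamma$. Then, for all indices $i_1,\dots,i_k$, not necessarily distinct,

$$\big|(X^{-1})_{i_1i_2}(X^{-1})_{i_2i_3}\cdots(X^{-1})_{i_ki_1}\big|\le(2/\gamma)^k.$$

*Proof.* Let the $\Delta_i$ be independent and uniform on the circle of radius $\gamma$, and define

$$g_{ij}=\exp\mathbb E\log\big|((X+\Delta)^{-1})_{ij}\big|,$$

with $\exp(-\infty)=0$. Subharmonicity in each variable gives $|(X^{-1})_{ij}|\le g_{ij}$.

Fix an index $l$ and all variables except $z=\Delta_l$. Let $H$ be the inverse at $z=0$. Invertibility for $|z|\le\gamma$ implies $\gamma|H_{ll}|<1$. The Sherman–Morrison formula gives

$$((X+\Delta)^{-1})_{ij}=\frac{H_{ij}+z(H_{ij}H_{ll}-H_{il}H_{lj})}{1+zH_{ll}}.$$

By Jensen's formula, the geometric mean of the modulus of this entry over $z$ is

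$$\max\big\{|H_{ij}|,\ \gamma|H_{ij}H_{ll}-H_{il}H_{lj}|\big\}\ \ge\ \tfrac\gamma2|H_{il}H_{lj}|.$$

The corresponding means of the entries $(i,l)$, $(l,j)$ and $(l,l)$ are $|H_{il}|$, $|H_{lj}|$ and $|H_{ll}|$. Averaging logarithms over the other variables gives

$$g_{il}g_{lj}\le(2/\gamma)g_{ij},\qquad g_{ll}\le1/\gamma.$$

Apply the first inequality $k-1$ times along the cycle, and then apply the second. ∎

For $\kappa\ge0$, define

$$\rho_\kappa(s)=\rho\Big(\big[\,|G_{ij}(s)|e^{\kappa\ell(i,j)}\big]\Big).$$

Let $\Omega$ be the union, over $s\in\Sigma$, of the open discs with center $s$ and radius

$$\frac{c\min\{1,|s|^2\}}{2+2\beta(2|s|+1)}.$$

This is a domain containing $\Sigma$. Within each disc, $P$ differs from its value at the center by a diagonal matrix of norm at most $\frac c2\min\{1,|s|^2\}$. Hence the conclusion of Lemma 3 holds throughout $\Omega$, with a perturbation radius that is bounded below on compact sets.

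**Lemma 5.** For each compact $K\subset\Omega$ there are $\kappa,N>0$ such that $\rho_\kappa\le N$ on $K$.

*Proof.* Consider a cycle product $\Gamma(s)=G_{i_1i_2}(s)\cdots G_{i_ki_1}(s)$, and let $\ell$ be the sum of the graph distances of its $k$ steps.

Apply (T) with $K_0=\{|s-1|\le1/2\}$. On $K'$, Lemma 4 gives $|\Gamma|\le(2/\gamma)^k$ for a constant $\gamma\in(0,1]$. On $K_0$, (D1) gives $|\Gamma|\le2^ke^{-\ell/(4\beta)}$. Therefore

$$|\Gamma|\le(2/\gamma)^ke^{-2\kappa\ell}\quad\text{on }K,\qquad \kappa=\frac{\vartheta}{8\beta}.$$

Polynomial growth gives

$$\sum_je^{-\kappa\ell(i,j)}\le\sum_{t\ge0}(1+t)^\beta e^{-\kappa t}\le C_\beta\kappa^{-\beta-1}.$$

Let $X=[|G_{ij}|e^{\kappa\ell(i,j)}]$. Summing over all cycles gives $\operatorname{tr}X^k\le n\,(2C_\beta\gamma^{-1}\kappa^{-\beta-1})^k$. Since $\rho(X)=\limsup_k(\operatorname{tr}X^k)^{1/k}$, we conclude that

$$\rho_\kappa\le2C_\beta\gamma^{-1}\kappa^{-\beta-1}\quad\text{on }K.\tag{12}$$

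This bound does not involve $n$. ∎

On $S_y$, the bound (12) is much weaker than Lemma 2 requires. The damping ratio allows us to improve it.

**Lemma 6.** Let $\zeta>0$, and let $y=4\omega_*$ be sufficiently small in terms of $(\beta,\varepsilon,\zeta)$. Then $\rho_0(s_0)\le1/(128x)$ at every point $s_0$ within distance $x$ of $S_y$.

*Proof.* Define

$$\Omega_1=\{\tfrac14<|s|<4,\ \operatorname{Re}s>-\zeta|s|\},\qquad K_1=\{\tfrac12\le|s|\le3,\ \operatorname{Re}s\ge-\tfrac\zeta2|s|\}.$$

Repeat the proof of Lemma 5 on the domain $y\Omega_1\subset\Sigma$, with the sets $yK_1$ and $yK_0$. Lemma 3 allows $\gamma=cy^2/16$. On $yK_0$, (D1) gives $|G_{ij}|\le(2/y)e^{-y\ell(i,j)/(4\beta)}$. Thus (12) holds with $\kappa=\vartheta y/(8\beta)$, where $\vartheta$ depends only on $\zeta$. Consequently

$$\rho_0\le C(\beta,\varepsilon,\zeta)\,y^{-\beta-3}\quad\text{on }yK_1.\tag{13}$$

The continuous function $\log\rho_0$ is subharmonic. Indeed, the geometric mean of $|G_{ij}|$ over a small circle is at least its value at the center, and (K) then gives the sub-mean inequality.

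Take the left half of the disc with center $300x+\mathrm i\operatorname{Im}s_0$ and radius $\zeta y/8$. For small $y$, this half-disc contains $s_0$ and lies in $yK_1$. On its straight side,

$$\operatorname{Re}(s+\mu_is^2)\ge300x-9\beta y^2\ge256x,$$

so $\rho_0\le1/(256x)$ there by (D1). The harmonic measure of its curved side, seen from $s_0$, is at most

$$\frac4\pi\arctan\frac{300x}{\zeta y/8}=O(y^{1/4}/\zeta).$$

Using (13) on the curved side, we obtain

$$\log\rho_0(s_0)\le\log\frac1{256x}+O\big(y^{1/4}\log(1/y)\big).$$

The last term is below $\log2$ for small $y$. ∎

**Lemma 7 (localization).** Let $\mathbb D\subset\Omega$ be a closed disc with center $s_0$ on which $\rho_0\le N$. Consider the probe $(s_0,1/(32N))$. For all sufficiently large $r$ and small $\eta_0$, there is a vector $u>0$ with

$$F(u)\le u/8,\qquad u_j\le\Lambda u_i\ \text{ for all adjacent } i,j.$$

The constant $\Lambda$ and the thresholds for $r$ and $\eta_0$ depend only on $\beta,\varepsilon,\Sigma,\mathbb D$ and $N$.

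*Proof.*

*Step 1: Entries on lines are bounded above.* Scaling the line $\{i,j\}$ by $1+t$ adds $t(a_{ij}e_i-a_{ji}e_j)(e_i-e_j)^\top$ to $P$. This multiplies $\det P$ by $1+tf$, where

$$f=a_{ij}G_{ii}+a_{ji}G_{jj}-(a_{ij}G_{ji}+a_{ji}G_{ij}).$$

Hence $f$ omits the values $\pm1/\varepsilon$ on $\Omega$. The entries of $G(1)$ lie in $[0,1]$, so $|f(1)|\le2\beta$. By (M), $f$ is bounded on compact subsets of $\Omega$, uniformly over all lines and networks.

By Lemma 4, the same holds for $G_{ii}$, $G_{jj}$ and $G_{ij}G_{ji}$. Thus $a_{ij}G_{ji}$ and $a_{ji}G_{ij}$ have bounded sum and bounded product, so each is bounded. Since $a_{ji}\ge1/\beta$, the entry $G_{ij}$ is uniformly bounded on compact sets. Let $C_1$ be its bound on $\mathbb D$.

*Step 2: Their geometric means are bounded below.* For all pairs $i,j$, let $\bar G_{ij}$ be the geometric mean of $|G_{ij}|$ over $\partial\mathbb D$. For adjacent $i,j$, the Neumann series at $s=1$ has nonnegative terms and gives

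$$G_{ij}(1)\ge \frac{a_{ij}}{P_{ii}(1)P_{jj}(1)}\ge\frac1{9\beta^3}.$$

Apply (T) with $K=\{1\}$, taking as $K_0$ the disc concentric with $\mathbb D$ of half its radius. By Step 1, we get $|G_{ij}|\ge c_1$ at some point of $K_0$, for a constant $c_1>0$.

The normalized Poisson kernel of $\mathbb D$ at that point is at least $1/3$. Hence $\log(C_1/c_1)\ge\frac13\log(C_1/\bar G_{ij})$, that is,

$$\bar G_{ij}\ge c_0:=c_1^3/C_1^2\qquad\text{for adjacent } i,j.\tag{14}$$

*Step 3: The labels.* By Lemma 5, $\rho_{\kappa'}\le N'$ on $\mathbb D$ for some constants $\kappa',N'>0$. By (K), $\rho_{t\kappa'}\le N^{1-t}N'^{\,t}$ for $0\le t\le1$. We can therefore fix $\kappa>0$ with $\rho_\kappa\le2N$ on $\mathbb D$.

By (K) again, the matrix $[\bar G_{ij}e^{\kappa\ell(i,j)}]$ has spectral radius at most $2N$. It is irreducible by (14). Let $u>0$ be its Perron vector. Then (14) gives $u_j\le\Lambda u_i$ on lines, with $\Lambda=2N/c_0$. Since $|G_{ij}(s_0)|\le\bar G_{ij}$, we also have

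$$\sum_j|G_{ij}(s_0)|e^{\kappa\ell(i,j)}u_j\le2Nu_i.\tag{15}$$

*Step 4: Truncation.* The degrees and the ratios of adjacent labels are bounded. Hence $|P(s_0)|u\le C_2u$ and $Wu\le C_2u$ for a constant $C_2$. Let $z$ be row $i$ of $G(s_0)$ restricted to $B(i,r)$. Then

$$e_i^\top-zP(s_0)=\sum_{k\notin B(i,r)}G_{ik}(s_0)\,e_k^\top P(s_0).$$

Using this $z$ in (3) and applying (15) gives

$$F_i(u)\le\Big(2NC_2e^{-\kappa r}+\tfrac1{16}+2NC_2\eta_0\Big)u_i .$$

The right side is at most $u_i/8$ for large $r$ and small $\eta_0$. ∎

### D. Proof of Theorem 1

*Construction of the test.* Let $y=4\omega_*\le1/4$ be small enough for Lemmas 2 and 6. Define the compact set

$$\Sigma'=\Sigma\cap\{y^2\le|s|\le6\beta\}.$$

We use two kinds of probes.

1. For $s_0\in\Sigma'$, choose a closed disc in $\Omega$ centered at $s_0$. Take $N$ from Lemma 5 for this disc, and set $\eta=1/(32N)$.
2. For $s_0\in S_y$, choose the disc of radius $x$ centered at $s_0$. Take $N=1/(128x)$ from Lemma 6, and set $\eta=1/(32N)=4x$.

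Each $s_0$ has an open neighborhood on which $|P(s)-P(s_0)|\le\eta I$ for every $\beta$-bounded network. Keep finitely many probes of the first kind whose neighborhoods cover $\Sigma'$, and finitely many of the second kind whose neighborhoods cover $S_y$. Choose $r$ and $\eta_0$ so that Lemma 7 applies to all retained probes. None of these choices depends on the network.

*Part (i).* Let $\tilde P$ be the pencil of a network whose data are within $\varepsilon'$ of those of a passing network. Degrees are less than $2^\beta$, so a sufficiently small $\varepsilon'$ ensures

$$\tilde A_{ii}\le2\beta,\qquad\tilde\mu_i\le2\beta,\qquad |\tilde P(s)-P(s)|\le\eta_0W\ \text{ for }|s|\le6\beta .$$

By Lemma 1, $\tilde P$ is invertible on $\Sigma'\cup S_y$, and $\rho(|\tilde P^{-1}|)\le1/(4x)$ on $S_y$. Since $y^2\le\omega_*$, the points of $\Sigma$ with $|s|<y^2$ lie in the closed right half-plane, and Lemma 2 excludes modes there. Fact (D2) excludes modes in $\Sigma$ with $|s|\ge6\beta$. Hence $\tilde P$ has no mode in $\Sigma$.

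*Part (ii).* For each probe, take $u$ from Lemma 7 and normalize it so that $\min_iu_i=1$. Then $\max_iu_i\le\Lambda^{\operatorname{diam}}$. The map $F$ is monotone and positively homogeneous, and (5) gives $v^{t+1}\le4F(v^t)$. By induction,

$$v^t\le2^{-t}u .$$

Thus $v^T\le\mathbf 1$ whenever $T\ge\operatorname{diam}\cdot\log_2\Lambda$. By Section III-A, the stored labels satisfy (4).

It remains to bound the exponents. Taking $z=0$ in (3) gives $F_i(v)\le v_i$. In the other direction, every $z$ satisfies

$$|1-(zP)_i|+\eta\|z\|_1\ge\min\Big\{1,\ \frac{\eta}{\max_{j,k}|P_{jk}|}\Big\}.$$

Hence $F_i(v)\ge c_2\min_jv_j$ for a constant $c_2>0$. These two bounds imply $|\log_2v_i^t|\le Ct$. ∎

### E. Proof of Theorem 2

Take $\zeta=0$, and cover the set $\{\operatorname{Re}s\ge0,\ \omega_0\le|s|\le6\beta\}$ by probes of the first kind only. Part (ii) follows as above, without Lemma 6.

For part (i), Lemma 1 and (D2) exclude all modes with $\operatorname{Re}s\ge0$ and $|s|\ge\omega_0$. By (D1), every mode satisfies $\operatorname{Re}(s+\mu_is^2)\le0$ for some $i$. Hence $\operatorname{Re}s\le\beta|s|^2$, which gives the stated bound. ∎

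### F. Proof of Theorem 3

We use the standard cut-and-glue argument of local certification [15], [16]. Fix $\alpha$ in Section IV-B and the corresponding $\beta$. Put $J=2^{b(2r+1)}+1$, and suppose that $n\ge16(r+1)(J+1)$.

By Section IV-A, the path with $n$ buses satisfies the hypothesis of Theorem 1(ii). It therefore has an accepted labeling. Consider the windows of $2r+1$ consecutive labels centered at the buses $16(r+1)t$, for $t=1,\dots,J$. Two of these windows coincide, say those centered at $k<k'$.

Form a ring from the buses $k,\dots,k'-1$ by identifying $k'$ with $k$, and keep their labels. The length of the ring is a multiple of $8$ and exceeds $2r+1$, so the physical data fit together. Because the two windows coincide, every bus of the ring sees exactly what it saw on the path.

The verifier therefore accepts the ring. But the ring is $\beta$-bounded, has at most $n$ buses, and is unstable by Section IV-B. This contradiction proves the theorem. ∎
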